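# Variable Selection under Cellwise Contamination at a Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Tarr and Muller proposed GR-ALasso for regression with cellwise outliers. Their oracle theorem assumes a fixed number of predictors and uncontaminated Gaussian data. We allow the dimension and the sparsity to grow, and we let every cell be replaced independently by an outlier. The contamination rates are unknown and need only be bounded away from one. The outlier distributions are unknown and arbitrary. For a well-conditioned Gaussian model with at most $s$ active coefficients, each of size at least $b$, where $sb^2\le1$, we show that the minimax sample size for exact selection is $\sqrt s\,b^{-2}\min(s,1/b)$, up to logarithmic factors. It is attained in polynomial time. Any fixed level of contamination therefore costs a factor between $s$ and $s^{3/2}$ compared with clean data.

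## 1. Introduction

Suppose that $n$ independent observations follow the linear model
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^p$ and the error is independent of $x_i$ with variance $\sigma_\varepsilon^2$. The aim is to find the active set $\mathcal A=\{j:\beta_j\ne0\}$. We write a generic row as $z=(z_0,\dots,z_p)^\top=(y,x^\top)^\top$.

Following Alqallaf et al. [1], we observe instead
$$z_j^*=B_jz_j+(1-B_j)\xi_j,\qquad B_j\sim\mathrm{Bernoulli}(1-e_j),\quad \xi_j\sim G_j.\tag{2}$$
We take $z$, the $B_j$ and the $\xi_j$ to be mutually independent. Neither the rates $e_j$ nor the distributions $G_j$ are known. When $p$ is large, there may be no clean row.

Su, Tarr and Muller [2] combine Gaussian rank correlations with the adaptive Lasso [3]. Their main theorem states that the resulting GR-ALasso is consistent in selection and asymptotically normal. It concerns fixed $p$ and $e_j=0$. Its conclusion can fail at any positive contamination rate (Proposition 3.1).

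Cai and Zhang [4] and Zhao [5] give high-dimensional theory for rank-based regression in uncontaminated Gaussian copula models. Leung et al. [6] prove asymptotic normality of a cellwise robust estimator at the uncontaminated model. Loh and Tan [7] allow contamination in high dimensions, with covariance error bounds that contain a term proportional to its rate. For adversarial cells, Diakonikolas et al. [8] show that a non-vanishing regression error is unavoidable. The corrected estimators of [9,10] are consistent, but need the corruption parameters to be known or estimated separately. Further methods are reviewed in [11].

To our knowledge, the sample size needed for exact selection under (2) has not been determined for growing sparsity. We show that, up to logarithmic factors, it is
$$n^*(s,b)=\frac{\sqrt s}{b^2}\,\min\Big(s,\frac1b\Big),$$
where $|\mathcal A|\le s$ and $\min_{j\in\mathcal A}|\beta_j|\ge b$. For clean data, order $b^{-2}\log p$ suffices when $sb^2\le1$ [12].

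Several of our tools are standard. Higher moments have been used for regression with noisy predictors since Geary [13]. Iterative hard thresholding is analysed in [14] and combined with robust gradients in [15]. Estimating a square by a product of independent estimates is familiar from quadratic functionals [16]. Our variance bound iterates a Poincaré inequality, in the spirit of [17], and the lower bound uses Ingster's mixture method [18].

Section 2 gives the procedure and the main theorem. Section 3 compares it with GR-ALasso and deduces an oracle property. Proofs are in the appendix. The study is theoretical and contains no simulations.

## 2. Variable selection based on corrected moments

### 2.1. Moments of the contaminated data

Let $z\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and let $e_j\le\bar e<1$. Put
$$\pi_j=1-e_j,\qquad \theta_j=1/\pi_j,\qquad \Gamma_{jk}=\pi_j\pi_k\Sigma_{jk}\quad(0\le j,k\le p).$$
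Given $z$, the observed cells are independent, and $f(z_j^*)-Ef(z_j^*)$ has conditional mean $\pi_j\{f(z_j)-Ef(z_j)\}$. For any set $J$ of columns and bounded functions $f_j$, it follows that
$$E\prod_{j\in J}\{f_j(z_j^*)-Ef_j(z_j^*)\}=\Big(\prod_{j\in J}\pi_j\Big)E\prod_{j\in J}\{f_j(z_j)-Ef_j(z_j)\}.\tag{3}$$

Let $t_j$ be $z_j^*$ clipped to $[-L,L]$, where $L=10\sqrt{\kappa\log n}$. For a vector $a$, write $t_a=\sum_ka_kt_k$ and $\Gamma_{ja}=\sum_ka_k\Gamma_{jk}$. Angle brackets denote the expectation of a product after each factor has been centred. Suppose that $k\ne j$ and that $a,a'$ have disjoint supports not containing $j$. Then (3) and the Gaussian fourth-moment formula give
$$\begin{aligned}
\langle t_j,t_a\rangle&\simeq\Gamma_{ja},&\qquad \langle t_j^3,t_a\rangle&\simeq3\Sigma_{jj}\Gamma_{ja},\\
\langle t_j^2,t_a,t_{a'}\rangle&\simeq2\theta_j\Gamma_{ja}\Gamma_{ja'},& \langle t_j^2,t_k^2\rangle&\simeq2\theta_j\theta_k\Gamma_{jk}^2.
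\end{aligned}\tag{4}$$
Here $\simeq$ hides only the clipping error, which is bounded in Lemma A.1.

We group the rows into blocks $t^{(0)},\dots,t^{(3)}$ of four. For $q\le3$, the *block statistic*
$$\prod_{i=1}^q\{f_i(t^{(0)})-f_i(t^{(i)})\}$$
is unbiased for $\langle f_1,\dots,f_q\rangle$. A *batch estimate* averages it over $N$ blocks. A *median estimate* is the median of $K$ independent batch estimates. Its accuracy will be $\eta=C_0L^4/\sqrt N$.

### 2.2. Correction of the normal equations

For $j\ge1$ define
$$d_j=\frac1{\Gamma_{jj}}=\frac{\theta_j^2}{\Sigma_{jj}},\qquad v_j=\pi_0\pi_j\Sigma_{jj}\beta_j,\qquad \gamma_j=d_jv_j.$$
Let $D=\operatorname{Diag}(d_1,\dots,d_p)$, and let $O$ be the off-diagonal part of the predictor block $\Gamma_{xx}$. The normal equations of (1) become
$$\Gamma_{x0}=\Gamma_{xx}\gamma=(I+OD)v.\tag{5}$$
The vector $v$ has support $\mathcal A$, on which $|v_j|\ge b_0:=(1-\bar e)^2b/\kappa$.

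At the sample sizes of interest, a single $d_j$ need not be consistently estimable. We therefore construct estimates whose errors cancel when they are summed in (5).

**Step 1: directions.** Compute median estimates of $\langle t_j,t_k\rangle$ for $j<k$, and set those of absolute value below $4\eta$ to zero. This gives a symmetric matrix $\tilde\Gamma$. Order the off-diagonal entries of row $j$ by decreasing absolute value, padding with zeros if necessary. Define:

- $k(j)$ and $r_j$, the position and absolute value of the first entry;
- $P_j$, the Euclidean norm of the entries of ranks $1,3,\dots,2s-1$;
- $Q_j$, the Euclidean norm of the entries of ranks $2,4,\dots,2s$;
- $a_j$ and $a_j'$, these two parts of the row scaled to unit length (or zero, if the part is zero).

**Step 2: calibration.** From new batches, compute median estimates $\hat P_j,\hat Q_j,\hat M_j,\hat M_j'$ of
$$\langle t_j,t_{a_j}\rangle,\quad\langle t_j,t_{a_j'}\rangle,\quad\langle t_j^3,t_{a_j}\rangle,\quad\langle t_j^2,t_{a_j},t_{a_j'}\rangle.$$
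Let $\hat\sigma_j^2$ be $\hat M_j/(3\hat P_j)$ projected onto $[1/\kappa,\kappa]$. Let $\check\theta_j$ be $\hat M_j'/(2\hat P_j\hat Q_j)$ projected onto $[1,1/(1-\bar e)]$. Throughout the procedure, a ratio with zero denominator is set to one.

**Step 3: candidates.** For $j\ge1$ put
$$H_j=\begin{cases}r_j,&k(j)=0,\\ \min\{r_j,P_{k(j)}Q_{k(j)}\},&k(j)\ne0,\end{cases}\qquad U_j=\max(Q_j,H_j),\qquad w_j=P_jU_j.$$
Call $j$ a *candidate* if $C_1U_j\ge b_0$. Let $\mathcal B$ be the box of vectors $u\in\mathbb R^p$ with $|u_j|\le C_1U_j$ for candidates and $u_j=0$ otherwise.

A candidate is *weak* if $w_j\le c_1b/s$. It is *exceptional* if $k(j)=0$ and $k(0)=j$, which happens for at most one $j$. In both cases we use $\hat d_j=\check\theta_j^2/\hat\sigma_j^2$.

The other candidates are *regular*. For these, one new batch gives
$$\hat\theta_j=\begin{cases}\big(\text{batch estimate of }\langle t_j^2,t_{a_j},t_{a_j'}\rangle\big)/(2\hat P_j\hat Q_j),&Q_j\ge H_j,\\[2pt]
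\big(\text{batch estimate of }\langle t_j^2,t_{k(j)}^2\rangle\big)/(2\check\theta_{k(j)}r_j^2),&Q_j<H_j.\end{cases}\tag{6}$$
A second batch gives $\hat\theta_j'$ in the same way, and we set $\hat d_j=\hat\theta_j\hat\theta_j'/\hat\sigma_j^2$. All columns share the same two batches. We do not project $\hat d_j$ onto its known range, since this would add a bias that accumulates over $j$.

**Step 4: iteration.** Start from $u=0$ and repeat the following $T$ times.

1. Obtain $\hat d$ from two new batches. From a third, compute for every $l\ge1$
$$\Big(\text{batch estimate of }\Big\langle t_l,\ t_0-\sum_{j\ne l:\,u_j\ne0}\hat d_ju_jt_j\Big\rangle\Big)-u_l.\tag{7}$$
Let $\hat g$ be the coordinatewise median of $K$ independent replicates of (7).
2. Keep the $m$ entries of $u+\kappa^{-2}\hat g$ that are largest in absolute value, and set the rest to zero. Project coordinatewise onto $\mathcal B$ to obtain the new $u$.

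The output is $\hat{\mathcal A}=\{j:|u_j|>b_0/2\}$.

### 2.3. Choice of the tuning parameters

The inputs are the bounds $s,b,\kappa,\bar e$. We take
$$m=C_2s,\qquad T=\lceil C_3\log n\rceil,\qquad K=2\lceil C_4\log(np)\rceil+1,\qquad N=\Big\lfloor\frac{n}{4K(3T+2)}\Big\rfloor.$$
The large integers $C_0,\dots,C_4$ and the small constant $c_1\in(0,1)$ depend only on $\kappa$ and $\bar e$. They are fixed in the proof, and we have not optimised them.

### 2.4. Theoretical properties

We use the following assumptions.

- **A1:** $z\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **A2:** The data follow (2), with $e_j\le\bar e$ and arbitrary $G_j$, for $0\le j\le p$.
- **A3:** $|\mathcal A|\le s$ and $|\beta_j|\ge b$ for $j\in\mathcal A$, where $sb^2\le1$.

No incoherence condition or sparsity of $\Sigma$ is assumed. Since A1 implies $\|\beta\|_2\le\kappa$, the restriction $sb^2\le1$ affects only constants.

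**Theorem 2.1.** *Fix $\kappa>1$ and $0<\bar e<1$. There are constants $C,c>0$, depending only on $\kappa$ and $\bar e$, for which the following hold.*

1. *Exact selection. If $n\ge3$ and*
$$n\ge C\,n^*(s,b)\,(\log n)^5\log(np),$$
*then $\mathbb P(\hat{\mathcal A}=\mathcal A)\ge1-1/n$ for every model satisfying A1–A3. The procedure uses $O(np^2)$ arithmetic operations.*

2. *Optimality. If $2\le s\le p$, $sb^2\le c$ and*
$$n\le c\max\{n^*(s,b),\ b^{-2}\log p\},$$
*then every selector fails with probability at least $1/4$ for some model satisfying A1–A3. This remains true if the response is uncontaminated and every $G_j$ is known to be $N(0,1)$.*

When $p$ is polynomial in $n$, the smallest coefficient size that permits exact selection is thus, up to powers of $\log n$,
$$\frac{s^{3/4}}{n^{1/2}}\quad\text{for }s\le n^{2/7},\qquad\qquad \frac{s^{1/6}}{n^{1/3}}\quad\text{for }n^{2/7}\le s\le n^{1/2}.$$
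For clean data it is $n^{-1/2}$ throughout this range. We do not determine the exact logarithmic factors.

## 3. Comparison with GR-ALasso

GR-ALasso can fail even when only one column is contaminated.

**Proposition 3.1.** *Let $x_1,x_2$ be jointly normal with zero means, unit variances and correlation $\varrho\in(0,1)$, and let $y=x_1+\varepsilon$ with $\varepsilon\sim N(0,1)$. Take $e_1\in(0,1)$, $G_1=N(0,1)$ and $e_0=e_2=0$. If $\lambda/\sqrt n\to0$, as assumed in [2], then GR-ALasso selects $x_2$ with probability tending to one.*

In contrast, Theorem 2.1 yields both parts of the oracle property after a routine method-of-moments refit. For $j\ne k$ in $\hat{\mathcal A}\cup\{0\}$, let $S_{jk}$, $R_{jk}$ and $S'_{jk}$ be the sample covariances of
$$(\sin z_j^*,\sin z_k^*),\qquad(\cos z_j^*,\cos z_k^*),\qquad(\sin2z_j^*,\sin z_k^*).$$
Call the pair *linked* if $|S_{jk}|>n^{-1/4}$. Set $\hat\Sigma_{jk}=2\operatorname{artanh}(R_{jk}/S_{jk})$ for linked pairs and $\hat\Sigma_{jk}=0$ otherwise. Let $\hat\Sigma_{jj}$ be the average, over all $k$ linked to $j$, of
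$$\tfrac23\log\{2S_{jk}\cosh(\hat\Sigma_{jk})/S'_{jk}\}.$$
If every linked pair satisfies
$$S_{jk}\exp\{(\hat\Sigma_{jj}+\hat\Sigma_{kk})/2\}/\sinh\hat\Sigma_{jk}>1-n^{-1/4},\tag{8}$$
use least squares on $\hat{\mathcal A}$. Otherwise use $\hat\beta_{\hat{\mathcal A}}=\hat\Sigma_{\hat{\mathcal A}\hat{\mathcal A}}^{-1}\hat\Sigma_{\hat{\mathcal A}0}$. The other coefficients are zero, and $\hat\beta=0$ if any expression is undefined.

**Corollary 3.2.** *Assume A1, A2 and $\log p=O(n/\log^9n)$. Suppose that $\mathcal A\ne\emptyset$, the covariance of $(y,x_{\mathcal A})$, and the contamination of these columns do not depend on $n$. Run the selector with $s=\lceil\log n\rceil$ and $b=1/s$. Then*
$$\mathbb P(\hat{\mathcal A}=\mathcal A)\to1,\qquad \sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}N(0,V),$$
*with $V$ given in Appendix A3. If $y$ and $x_{\mathcal A}$ are uncontaminated, then $V=\sigma_\varepsilon^2\Sigma_{\mathcal A\mathcal A}^{-1}$.*

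The last matrix is the Cramér–Rao bound when $\mathcal A$ is known. The covariance stated in [2] is not directly comparable, because it omits the sampling error of the scale estimates. The normal limit is pointwise in the parameters, as in [2], whereas Theorem 2.1 is uniform.

## References

[1] Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH. Propagation of outliers in multivariate data. Ann Statist. 2009;37:311–331.

[2] Su P, Tarr G, Muller S. Robust variable selection under cellwise contamination. arXiv:2110.12406.

[3] Zou H. The adaptive lasso and its oracle properties. J Amer Statist Assoc. 2006;101:1418–1429.

[4] Cai TT, Zhang L. High-dimensional Gaussian copula regression: adaptive estimation and statistical inference. arXiv:1512.02487.

[5] Zhao T. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

[6] Leung A, Zhang H, Zamar R. Robust regression estimation and inference in the presence of cellwise and casewise contamination. Comput Statist Data Anal. 2016;99:1–11.

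[7] Loh PL, Tan XL. High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. arXiv:1509.07229.

[8] Diakonikolas I, Diakonikolas J, Kane DM, Lee JCH, Pittas T. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

[9] Loh PL, Wainwright MJ. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann Statist. 2012;40:1637–1664.

[10] Belloni A, Rosenbaum M, Tsybakov AB. Linear and conic programming estimators in high-dimensional errors-in-variables models. arXiv:1408.0241.

[11] Hubert M, Raymaekers J, Rousseeuw PJ. Cellwise outliers. arXiv:2604.14182.

[12] Wainwright MJ. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans Inform Theory. 2009;55:5728–5741.

[13] Geary RC. Inherent relations between random variables. Proc Roy Irish Acad A. 1942;47:63–76.

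[14] Jain P, Tewari A, Kar P. On iterative hard thresholding methods for high-dimensional M-estimation. Adv Neural Inf Process Syst. 2014;27.

[15] Liu L, Li T, Caramanis C. High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

[16] Bickel PJ, Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A. 1988;50:381–393.

[17] Adamczak R, Wolff P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probab Theory Related Fields. 2015;162:531–586.

[18] Ingster YI, Suslina IA. Nonparametric goodness-of-fit testing under Gaussian models. Springer; 2003.

[19] Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford University Press; 2013.

## A1. Proof of Theorem 2.1(1)

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and $\bar e$, and never on $c_1$. We have $n^{-1}\le\eta^2\lesssim(\log n)^5\log(np)/n$. Also $n^*\ge s/b^2$, since $sb^2\le1$. Once $c_1$ is fixed, a large enough $C$ therefore ensures
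$$\eta^2n^*\le c_1^2,\qquad \sqrt s\,\eta\le c_1b.\tag{9}$$
Write $\|h\|_*$ for the largest Euclidean norm of at most $m+s$ coordinates of $h$. Put $\|h\|_D=\|D^{1/2}h\|_2$, which is within constant factors of $\|h\|_2$. The operator norms of $\Gamma$, $\Gamma^{-1}$ and $O$ are bounded, as are $\|v\|_2$ and $\|\gamma\|_2$.

**Lemma A.1.** *Let the vectors in (4) be nonrandom unit vectors with at most $m+1$ nonzero entries.*

*(i) Each relation in (4) has error $O(\eta^3)$.*

*(ii) Each corresponding block statistic has variance $O(L^8)$.*

*(iii) For each $j$ in some set, let $F_j$ be the block statistic of $\langle t_j^2,t_{a_j},t_{a_j'}\rangle$ or of $\langle t_j^2,t_{k(j)}^2\rangle$, with $a_j,a_j',k(j)$ nonrandom. Then, for every vector $\lambda$,*
$$\operatorname{Var}\Big(\sum_j\lambda_jF_j\Big)\lesssim L^8\|\lambda\|_2^2.$$

*Proof.* Since $\mathbb P(|z_j|>L)\le2n^{-50}$, clipping changes $z_j^d$, for $d\le3$, by $O(n^{-8})$ in $L_3$ norm. By (3) and Hölder's inequality, the error in (4) is $O(n^{-8})$ for coordinate vectors. Expanding $a$ and $a'$ costs a factor of at most $m+1\lesssim n$. This proves (i).

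To each cell $t$ of a block, attach the three centred features $(t^d-Et^d)/L^d$, $d=1,2,3$. Each is $3$-Lipschitz in the cell and has range of length at most $2$. Let $F$ be a polynomial in the features in which no monomial uses a cell twice. We claim that
$$\operatorname{Var}F\lesssim E\|\nabla F\|_2^2,\tag{10}$$
where the gradient is taken with respect to the features.

The Efron–Stein inequality [19] bounds the variance by the sum of the expected conditional variances due to the independent inputs. Here the inputs are the Gaussian vector of the whole block and the pairs $(B,\xi)$ of the cells. The Gaussian vector has covariance at most $\kappa I$. The Gaussian Poincaré inequality [19] bounds its contribution by $\kappa E\|\nabla_zF\|_2^2\lesssim E\|\nabla F\|_2^2$. Next, $F$ is affine in the features of any one cell, with coefficients that do not depend on that cell. Resampling its pair $(B,\xi)$ changes $F$ by at most twice the sum of the three absolute partial derivatives. Summing over cells proves (10).

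Applying (10) to the derivatives as well, we get, for $F$ of degree at most three,
$$\operatorname{Var}F\lesssim\sum_{q=1}^3\|E\nabla^qF\|_{\mathrm{Frob}}^2.$$
Each block statistic is $L^2$ or $L^4$ times a homogeneous polynomial of this kind. For a homogeneous quadratic, $E\nabla F=0$, so its variance is at most a constant times the sum of its squared coefficients. This handles all two-factor statistics. It also handles their sum in (iii), where each monomial arises at most twice.

For the three-factor statistics, write $F=\sum_j\lambda_jX_jY_jZ_j$. Here $X_j$ is a difference of two features of column $j$ with $d=2$. The factors $Y_j,Z_j$ are linear forms in features with $d=1$, with coefficient norm $\sqrt2$. Then $\|\nabla^3F\|_{\mathrm{Frob}}\lesssim\|\lambda\|_2$ and $E\nabla^2F=0$.

A first derivative with respect to a feature with $d=1$ is a sum of products of an even and an odd feature of distinct cells. Its mean is zero by (3) and the symmetry $z\mapsto-z$. A nonzero first derivative with respect to a feature with $d=2$ is $\pm\lambda_jY_jZ_j$. By (10) for linear forms, $|EY_jZ_j|\lesssim1$. Hence $\|E\nabla F\|_2\lesssim\|\lambda\|_2$, which completes (ii) and (iii). ∎

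If each of $K$ independent estimates lies in an interval with probability at least $3/4$, their median misses it with probability at most $\exp(-K/8)$, by Hoeffding's inequality. Take $C_0$ and $C_4$ large and $c_1$ small. Lemma A.1 and Chebyshev's inequality then show that, with probability at least $1-1/(2n)$, all median estimates in Steps 1 and 2 are within $\eta$ of the right sides of (4). From now on we condition on the data of these two steps, and assume this event.

We have $|\tilde\Gamma_{jk}-\Gamma_{jk}|\le5\eta$ for $j\ne k$. Whenever $\tilde\Gamma_{jk}\ne0$, the ratio $\Gamma_{jk}/\tilde\Gamma_{jk}$ lies in $[3/4,5/4]$. The ordering of the entries gives
$$\max(r_j,Q_j)\le P_j\le r_j+Q_j,\qquad U_j\le P_j\lesssim1.$$
For any set $J\not\ni j$ of $O(s)$ indices, it also gives $\|\tilde\Gamma_{j,J\setminus\{k(j)\}}\|_2\lesssim Q_j$. Therefore
$$\|\Gamma_{j,J\setminus\{k(j)\}}\|_2\lesssim Q_j+\sqrt s\,\eta,\qquad \|\Gamma_{j,J}\|_2\lesssim P_j+\sqrt s\,\eta.\tag{11}$$

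If $Q_j>0$, then $Q_j\ge4\eta$ and $\Gamma_{ja_j'}/Q_j\in[3/4,5/4]$, so $\hat Q_j/Q_j\in[1/2,3/2]$. The same holds for $P_j$. By (4),
$$|\hat\sigma_j^2-\Sigma_{jj}|\lesssim\min\Big(1,\frac\eta{P_j}\Big),\qquad |\check\theta_j-\theta_j|\lesssim\min\Big(1,\frac{\eta}{P_jQ_j}\Big).\tag{12}$$

**Lemma A.2.** *For a suitable $C_1$ and small $c_1$, we have $v\in\mathcal B$.*

*Proof.* Put $\gamma_0=-1$, so that $\sum_{l=0}^p\Gamma_{jl}\gamma_l=0$ for $j\ge1$. Let $k=k(j)$. By (11), applied to at most $s+1$ indices,
$$|\Gamma_{jj}\gamma_j+\Gamma_{jk}\gamma_k|\lesssim Q_j+\sqrt s\,\eta.\tag{13}$$
Hence
$$|v_j|\lesssim r_j|\gamma_k|+Q_j+\sqrt s\,\eta\lesssim r_j+Q_j+\sqrt s\,\eta.\tag{14}$$
When $k\ne0$, we can bound $r_j|\gamma_k|$ in a second way.

- If $k(k)\ne j$, then $r_j\le Q_k$. Also $|\gamma_k|\lesssim P_k+\sqrt s\,\eta$, by (14) for $k$.
- If $k(k)=j$, then $r_j\le P_k$. Use (13) for both $j$ and $k$, and invert the corresponding $2\times2$ block of $\Gamma$. This gives $|\gamma_k|\lesssim Q_j+Q_k+\sqrt s\,\eta$.

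In both cases $r_j|\gamma_k|\lesssim P_kQ_k+Q_j+\sqrt s\,\eta$. Together with (14), this shows that $|v_j|\le C'(U_j+\sqrt s\,\eta)$ for all $j\ge1$ and some constant $C'$.

Take $C_1\ge2C'$. By (9), $C'\sqrt s\,\eta\le b_0/2$ when $c_1$ is small. Every active $j$ then satisfies $b_0\le|v_j|\le C_1U_j$. ∎

The next lemma shows that the errors in $\hat d$ cancel. Define
$$g(u)=\Gamma_{x0}-(I+OD)u=\Gamma_{xx}D(v-u).$$

**Lemma A.3.** *Fix $u\in\mathcal B$ with at most $m$ nonzero entries and $\|u-v\|_D\le\|v\|_D+1$. With probability at least $1-p\exp(-K/8)$,*
$$\|\hat g-g(u)\|_*\lesssim c_1b.$$

*Proof.* All sums over $j$ are restricted to the support of $u$. There $|u_j|\lesssim U_j$ and $P_j\ge U_j\gtrsim b$. By (9) and (11), the column $O_j$ satisfies $\|O_j\|_*\lesssim P_j$. Write $\bar d_j=E\hat d_j$ and
$$h=\sum_jO_j(\bar d_j-d_j)u_j.$$

*The bias.* For regular $j$, let $\bar\theta_j=E\hat\theta_j$. Then $\bar\theta_j=O(1)$ and $\bar d_j=\bar\theta_j^2/\hat\sigma_j^2$.

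In the first case of (6), $U_j=Q_j$, and (4) gives $|\bar\theta_j-\theta_j|\lesssim\eta/U_j$. In the second case, $U_j=H_j$. With $k=k(j)$, (4) and (12) give
$$|\bar\theta_j-\theta_j|\lesssim\frac\eta{r_j}+\frac\eta{P_kQ_k}.$$
This is again $O(\eta/U_j)$ if $k\ne0$.

Let $J_0$ contain the regular indices in the support that fall in the second case and have $k(j)=0$. They are not exceptional, so $j\ne k(0)$ and $0<r_j\le Q_0$. Using (12) for $\hat\sigma_j^2$, we can write, for regular $j$,
$$\bar d_j-d_j=\delta_j'+\delta_j'',\qquad|\delta_j'|\lesssim\eta/U_j,$$
where $\delta_j''=O(\eta/Q_0^2)$ on $J_0$ and $\delta_j''=0$ elsewhere. There are four contributions to $\|h\|_*$.

- The terms $\delta_j'$ contribute at most $\|O\|_{\mathrm{op}}\{\sum_j(\delta_j'u_j)^2\}^{1/2}\lesssim\sqrt s\,\eta$.
- In the second case of (6), $P_j\le2r_j$ and so $w_j\le2r_j^2$. Thus $\sum_{j\in J_0}w_j\le2\sum_{j\in J_0}\tilde\Gamma_{0j}^2\lesssim Q_0^2$. By the triangle inequality, the terms $\delta_j''$ contribute $O(\eta)$.
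- Each weak candidate contributes $O(w_j)$. Their total is $O(c_1b)$.
- For the exceptional candidate, $O_j$ omits the entry $k(j)=0$. By (11) and (12), its contribution is at most a constant times
$$(Q_j+\sqrt s\,\eta)\,P_j\min\{1,\eta/(P_jQ_j)\}\lesssim\sqrt s\,\eta.$$

By (9), $\|h\|_*\lesssim c_1b$.

*The variance.* Only regular candidates have random $\hat d_j$, and the remaining sums run over them. Their denominators in (6) are at least $w_j/2$. Put $\tau_j=\eta/w_j$ and $\zeta_j=(\hat\theta_j-\bar\theta_j)/\tau_j$. By Lemma A.1(iii), the covariance matrix $W$ of $\zeta$ has bounded operator norm. With $\zeta'$ the independent copy from the second batch,
$$\hat\sigma_j^2(\hat d_j-\bar d_j)=\bar\theta_j\tau_j(\zeta_j+\zeta_j')+\tau_j^2\zeta_j\zeta_j'.$$
The vector $(\zeta_j\zeta_j')_j$ has covariance $(W_{jk}^2)_{j,k}$. This is a principal submatrix of $W\otimes W$, so its operator norm is bounded too. For every $\lambda$,
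$$\operatorname{Var}\Big(\sum_j\lambda_j\hat d_j\Big)\lesssim\sum_j\lambda_j^2(\tau_j^2+\tau_j^4).\tag{15}$$

A regular candidate has $w_j\gtrsim b^2$ and $w_j>c_1b/s$. Hence $w_j\gtrsim c_1b/\min(s,1/b)$, and (9) gives
$$\Lambda:=\Big\{\sum_jw_j^2(\tau_j^2+\tau_j^4)\Big\}^{1/2}\lesssim\sqrt s\,\eta+\frac{b\,\eta^2n^*}{c_1}\lesssim c_1b.\tag{16}$$
Let $\hat\gamma=(\hat d_ju_j)_j$. Since $U_j\lesssim w_j/b$, we have $E\|\hat\gamma\|_2^2\lesssim1+\Lambda^2/b^2\lesssim1$.

Given the first two batches, Lemma A.1(i) and (ii) show that (7) differs from $\Gamma_{l0}-(O\hat\gamma)_l-u_l$ by an error of mean square $O\{\eta^2(1+\|\hat\gamma\|_2^2)\}$. By (15), the mean square distance of (7) from $g_l(u)-h_l$ is therefore $O(\nu_l^2)$, where
$$\nu_l^2=\eta^2+\sum_jO_{lj}^2U_j^2(\tau_j^2+\tau_j^4).$$
With the stated probability, the medians satisfy $|\hat g_l-g_l(u)+h_l|\lesssim\nu_l$ for all $l$. Finally, $\|O_j\|_*\lesssim P_j$ gives $\|\nu\|_*^2\lesssim s\eta^2+\Lambda^2$. The lemma follows from (9), (16) and the bound on $h$. ∎

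*Completion of the proof.* Let $u$ be the current iterate and put $a=u+\kappa^{-2}\hat g$. Let $a^\circ$ retain its $m$ largest entries, and let $J$ be the union of the retained positions and $\mathcal A$. Write $a_J$ for $a$ set to zero outside $J$.

The matrix $D^{1/2}\Gamma_{xx}D^{1/2}$ is the correlation matrix of $x$, so its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. Consequently
$$\|a_J-v\|_D\le(1-\kappa^{-4})\|u-v\|_D+O(\|\hat g-g(u)\|_*).$$

At most $s$ entries of $a_J$ are discarded. If any are, then at least $m-s$ retained entries lie outside $\mathcal A$, and each is at least as large in absolute value as every discarded entry. As in [14], this gives
$$\|a^\circ-a_J\|_2^2\le\frac s{m-s}\|a_J-v\|_2^2.$$
By Lemma A.2, projection onto $\mathcal B$ does not increase the error in any coordinate. It also preserves zeros. For a large $C_2$, Lemma A.3 therefore shows that the next iterate satisfies
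$$\|u^+-v\|_D\le(1-\kappa^{-4}/2)\|u-v\|_D+O(c_1b).$$

Each round uses new batches, so Lemma A.3 applies conditionally on the past. After $i$ rounds,
$$\|u-v\|_D\le(1-\kappa^{-4}/2)^i\|v\|_D+O(c_1b).$$
For small $c_1$, this also maintains the hypothesis of Lemma A.3 by induction. Since $b\ge n^{-1/2}$, a large $C_3$ and a small $c_1$ give $\|u-v\|_2\le b_0/3$ after $T$ rounds. Then $\hat{\mathcal A}=\mathcal A$.

The failure probability is at most $1/(2n)+Tp\exp(-K/8)\le1/n$ for large $C_4$. Steps 1 and 2 take $O(np^2)$ operations. Each row used later takes $O(p^2)$ operations. ∎

## A2. Proof of Theorem 2.1(2)

*The models.* Put $q=s-1$. Let $\theta_*$ be the midpoint of $[1,1/(1-\bar e)]$, and let $\delta_0$ be a quarter of its length. Set
$$r^2=\max\Big(4b^2,\frac{3b}{q\delta_0^2}\Big),\qquad \delta^2=\frac{3b}{qr^2}\le\delta_0^2.$$
Since $qr^2\lesssim sb^2+b$, we can make $qr^2$ as small as we wish by decreasing $c$. Define
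$$\psi(\theta)=\frac{r^2\theta^2}{1-r^2\theta^2},\qquad \Psi_0=q\psi(\theta_*),\qquad\varrho=\frac{\Psi_0}{2+\Psi_0}.$$

Let $(y,x_s)$ be uncontaminated and centred bivariate normal, with unit variances and correlation $\varrho$. Put $f=\alpha(y+x_s)$ with $\alpha=(2+2\varrho)^{-1/2}$, so that $f\sim N(0,1)$. For $j\le q$ and $|\theta_j-\theta_*|\le\delta$, let
$$x_j=r\theta_jf+(1-r^2\theta_j^2)^{1/2}\epsilon_j,\qquad \pi_j=1/\theta_j,\qquad G_j=N(0,1).$$
The $\epsilon_j$ and the remaining predictors are independent standard normal variables, and those predictors are uncontaminated. Since $\|\Sigma-I\|_{\mathrm{op}}\lesssim\sqrt q\,r$, assumptions A1 and A2 hold.

Write $\Psi=\sum_{j\le q}\psi(\theta_j)$ and $\Omega=\Sigma^{-1}$. From the joint density and the identity $\varrho/(1-\varrho^2)=\alpha^2\Psi_0$,
$$\Omega_{00}=\frac1{1-\varrho^2}+\alpha^2\Psi,\qquad \Omega_{0j}=-\frac{\alpha r\theta_j}{1-r^2\theta_j^2}\ \ (1\le j\le q),\qquad\Omega_{0s}=\alpha^2(\Psi-\Psi_0).$$
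Recall that $\beta_j=-\Omega_{0j}/\Omega_{00}$. For small $qr^2$ we obtain $\beta_j\ge r/2\ge b$ for $j\le q$, and $|\beta_s|\ge|\Psi-\Psi_0|/3$.

In the null model, all $\theta_j=\theta_*$. Then $\beta_s=0$ and A3 holds. In the alternatives, $\theta_j=\theta_*+\delta\omega_j$ with $\omega_j=\pm1$. Since $\psi'\ge0$ and $\psi''\ge2r^2$, we have
$$\Psi-\Psi_0\ge\psi'(\theta_*)\delta\sum_j\omega_j+qr^2\delta^2\ge3b\qquad\text{if }\sum_j\omega_j\ge0.$$
Thus at least half of the alternatives satisfy A3 and have $s\in\mathcal A$.

*The distance.* Let $\mathbb P_0$ be the null law of the sample, and let $\bar{\mathbb P}$ be the uniform mixture over all sign vectors. The pair $(y,x_s)$ has the same law in every model. Given this pair, the cells $x_1^*,\dots,x_q^*$ are independent. By Mehler's formula, their densities are
$$p_\theta(x\mid f)=\phi(x)\Big\{1+\sum_{d\ge1}r^d\theta^{d-1}h_d(x)h_d(f)\Big\},$$
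where $\phi$ is the standard normal density and the $h_d$ are the orthonormal Hermite polynomials. Write
$$p_{\theta_*\pm\delta}/p_{\theta_*}=1\pm X+Y.$$
Both $X$ and $Y$ have conditional mean zero under the null. The first difference in $\theta$ removes the term $d=1$, and the second difference also removes $d=2$. Since $p_{\theta_*}\ge(1-1/\theta_*)\phi$ and $r$ is small, orthonormality gives
$$E_0X^2\lesssim r^4\delta^2,\qquad E_0Y^2\lesssim r^6\delta^4.$$

Condition on the observed columns $y$ and $x_s$, and set
$$A=\sum_{i=1}^nE_0(X^2\mid f_i),\qquad B=\sum_{i=1}^nE_0(Y^2\mid f_i),\qquad M=\sum_{i=1}^nE_0(XY\mid f_i).$$
Then $M^2\le AB$. The conditional mixture is a product over the $q$ columns. Let $\omega,\omega'$ be independent uniform signs. Using $1+x\le\exp x$ and $\cosh x\le\exp(x^2/2)$, the conditional chi-square divergence satisfies
$$\begin{aligned}1+\chi^2&\le\big[E_{\omega,\omega'}\exp\{\omega\omega'A+(\omega+\omega')M+B\}\big]^q\\
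&\le\{\exp(B)\cosh(A)\cosh(2M)\}^q\le\exp\{q(B+A^2/2+2AB)\}.\end{aligned}$$
Because $r^2\lesssim b/\min(s,1/b)$ and $qr^2\delta^2=3b$,
$$\sqrt q\,EA\lesssim\frac{nbr^2}{\sqrt q}\lesssim\frac n{n^*},\qquad q\,EB\lesssim\frac{nb^2r^2}{q}\lesssim\frac n{n^*}.$$
Suppose that $n\le cn^*$ with $c$ small. By Markov's inequality, $\chi^2\le1/64$ with probability at least $15/16$. Total variation is at most $\sqrt{\chi^2}/2$, so $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/8$.

Let a selector have worst-case error probability $\Delta$. Then
$$\mathbb P_0(s\in\hat{\mathcal A})\le\Delta,\qquad\bar{\mathbb P}(s\in\hat{\mathcal A})\ge(1-\Delta)/2.$$
Hence $(1-3\Delta)/2\le1/8$, which gives $\Delta\ge1/4$.

*The term $b^{-2}\log p$.* This part is the usual bound for clean data [12]. Take $x\sim N(0,I)$ and the $p$ models $y=bx_j+\varepsilon$ with $\varepsilon\sim N(0,1)$. They satisfy A1–A3 for small $b$, and their pairwise Kullback–Leibler divergences are $nb^2$. Fano's inequality gives
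$$\Delta\ge1-\frac{nb^2+\log2}{\log p}\ge\frac14$$
when $p\ge4$ and $nb^2\le(\log p)/4$. For $p<4$, we have $b^{-2}\log p\le n^*$, so the previous argument applies. ∎

## A3. Proofs for Section 3

*Proof of Proposition 3.1.* The contaminated margins equal the original normal margins, so the scale estimates are consistent. A standardised column and its normal scores have the same ordering. Both of their empirical laws converge to $N(0,1)$ in quadratic Wasserstein distance, so their mean squared difference tends to zero. The covariance estimate of [2] therefore converges in probability to $\operatorname{Cov}(z^*)$.

With $\pi=1-e_1$, the covariances of $(x_1^*,x_2)$, $(x_1^*,y)$ and $(x_2,y)$ are $\pi\varrho$, $\pi$ and $\varrho$. The initial regression estimate thus converges to
$$\frac{1}{1-\pi^2\varrho^2}\big(\pi(1-\varrho^2),\ \varrho(1-\pi^2)\big)^\top.$$
Both entries are nonzero, so the adaptive weights are $O_p(1)$. By the optimality conditions, GR-ALasso differs from the initial estimate by $O_p(\lambda/n)$. It has the same limit, and hence selects $x_2$. ∎

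*Proof of Corollary 3.2.* For large $n$, A3 holds and $n^*=s^{7/2}$. Theorem 2.1 gives $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$. It remains to study the refit on the fixed set $\mathcal A\cup\{0\}$.

Put $c_{jk}=\pi_j\pi_k\exp\{-(\Sigma_{jj}+\Sigma_{kk})/2\}$. By (3) and the Gaussian characteristic function, the population values of $S_{jk}$, $R_{jk}$ and $S'_{jk}$ are
$$c_{jk}\sinh\Sigma_{jk},\qquad c_{jk}(\cosh\Sigma_{jk}-1),\qquad c_{jk}\exp(-3\Sigma_{jj}/2)\sinh(2\Sigma_{jk}).$$
These sample covariances involve bounded functions, so they are jointly asymptotically normal at rate $\sqrt n$. Their limiting covariance $\Xi$ is the covariance matrix of the corresponding products of centred functions.

With probability tending to one, the linked pairs are exactly those with $\Sigma_{jk}\ne0$. Every index in $\mathcal A\cup\{0\}$ belongs to such a pair, since otherwise the normal equations would force an active coefficient to vanish. On this event, the moment estimator is a fixed function $\mathcal H$ of the sample covariances. By the displayed formulas, $\mathcal H$ is smooth near the population values and equals $\beta_{\mathcal A}$ there. Likewise, the left side of (8) is $\pi_j\pi_k+O_p(n^{-1/2})$.

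If some column in $\mathcal A\cup\{0\}$ has $e_j>0$, then (8) fails for some linked pair with probability tending to one. The delta method gives the result with $V=\nabla\mathcal H\,\Xi\,\nabla\mathcal H^\top$. Otherwise (8) holds for all linked pairs with probability tending to one. The estimator is then least squares on the clean active columns, and $V=\sigma_\varepsilon^2\Sigma_{\mathcal A\mathcal A}^{-1}$. ∎
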